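# An almost sure maximum principle for nowhere Lipschitz Gaussian data

Claude

*Autonomous unpublished manuscript*

***Abstract*— We prove the Pontryagin Maximum Principle for problems whose running cost depends on the state through a fractional Gaussian field of Hurst index $H>1/2$. The field is nowhere Lipschitz, and the controls may depend on all of it. For $C^1$ dynamics, a compact control set and closed endpoint constraints, almost surely every local minimizer has an adjoint vector that is Hölder continuous of every order below $H$. It solves an integrated adjoint equation in which symmetric difference quotients replace the missing derivative. The exponent $1/2$ is sharp: for $H\le 1/2$ this equation can lose its meaning, and for $H<1/2$ there is a free-endpoint problem in which no continuous adjoint vector of any kind exists. We also let the field enter the dynamics, assuming $H>24/25$, convex velocity sets, a free terminal point and a $C^2$ terminal cost without critical points. With probability tending to one as the amplitude of the field tends to zero, each optimal trajectory then has a single adjoint vector that solves a Young differential equation and satisfies the high-order variational conditions on the intervals where the dynamics is smooth.**

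## I. Preliminary definitions

Clarke's nonsmooth maximum principle [2] needs data that are Lipschitz in the state. Sussmann [1] went below this level by writing the adjoint equation in integrated form. His adjoint vectors need not be absolutely continuous, and they can satisfy high-order conditions wherever the system is smooth. He assumes, however, that the flow of the optimal control is differentiable in a generalized sense. For nowhere Lipschitz data there is no evident way to check this, because the optimal control is unknown and is chosen to exploit the irregularities of the data.

We show that, for typical data in a natural Gaussian class, an integrated adjoint equation follows from optimality, with no hypothesis on the flow. The main result is Theorem 4.1, on running costs. Theorem 5.1 shows that its exponent is sharp, and Theorem 6.1 treats rough dynamics under stronger hypotheses. The central tool is Proposition 2.1: a minimizer cannot correlate with the gradient of the field, although it anticipates the field.

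**Earlier work.** Averaging along curves is known to improve the regularity of vector fields (cf. [4]). Colombo, Hess-Childs and Rowan [5] use it, scale by scale, to obtain the threshold $1/2$ for well-posedness of uncontrolled equations with random Hölder velocity fields. Maximum principles are known for signals that are rough in time, with coefficients smooth in the state [6], and for irregular drifts regularized by Brownian motion, with adapted controls [7]. Combining shift invariance with concentration, as we do in Lemma 6.2, is an established method for minimizers in random potentials (cf. [8], [9]). Anticipating Gaussian changes of variables go back to Ramer [10] (cf. also [11], on monotone shifts). The particular change of variables of Section II, and its use for necessary conditions, appear to be new.

**Notation.** Vectors are columns and covectors are rows. We write $e_1,\dots,e_n$ for the standard basis, $D$ for differentiation in $x$, and $[F]_\alpha$ for the Hölder seminorm on $[0,1]$. The symbols $\partial\varphi$ and $N_S$ denote the limiting subdifferential and normal cone. We put
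$$\delta_h^iw(t,x)=\frac{w(t,x+he_i)-w(t,x-he_i)}{2h}.$$
The matrix with these columns is $\delta_hw$, and $\delta_0w=Dw$. Constants $C$ may change from line to line.

We use three standard Gaussian facts (cf. [12]): the Cameron–Martin theorem; the almost sure uniform convergence of the orthonormal expansion of a continuous Gaussian field; and the bound $\mathbb P(|F-\mathbb EF|>\tau)\le2e^{-\tau^2/2}$ for functionals that are $1$-Lipschitz along the Cameron–Martin space.

**Fractional fields.** Fix $n,k\in\mathbb N$, $0<H<1$, and a smooth function $\psi\ge0$ on $\mathbb R^{1+n}$, not identically zero and supported in the unit ball. For $\omega\in\mathcal H=L^2(\mathbb R\times\mathbb R^n\times\,]0,1];\mathbb R^k)$, let
$$(K\omega)(t,x)=\int\psi\Big(\frac{t-s}{\varrho},\frac{x-z}{\varrho}\Big)\varrho^{H-1-n/2}\,\omega(s,z,\varrho)\,ds\,dz\,d\varrho .$$
The ***fractional field of index*** $H$ is the field $V$ obtained by substituting white noise for $\omega$.

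Put $r_j=2^{-j}$. The $j$-th ***layer*** $V_j$, $j\ge0$, uses only the noise with $r_{j+1}<\varrho\le r_j$. The field $V_{j,I}$ uses only the part of that noise with $s\in I$. We write $V^N=V_0+\dots+V_N$, $V^{-1}=0$ and $V^\infty=V$.

If $\omega$ is supported in the $j$-th layer, the Cauchy–Schwarz inequality gives
$$|D^\nu K\omega(t,x)|\le C r_j^{H-\nu}\,\|\omega\,1_{\{|s-t|\le r_j\}}\|,\tag{1}$$
and likewise for derivatives involving $t$. By Sobolev's inequality, the expected supremum of $|D^\nu V_{j,I}|$ on a cube of side $r_j$ is at most $Cr_j^{H-\nu}$. Concentration and a union bound over cubes then give, for each ball $\mathbb B$, each $\nu\le2$ and $\tau\ge 0$, uniformly in $j$ and in the interval $I\subseteq\mathbb R$,
$$\mathbb P\Big(\sup_{[0,1]\times\mathbb B}|D^\nu V_{j,I}|>Cr_j^{H-\nu}(\sqrt{j+1}+\tau)\Big)\le e^{-\tau^2}.\tag{2}$$
Thus $V$ is almost surely locally Hölder of every order below $H$. Its increments of step $h$ have variance of order $|h|^{2H}$, so it is Lipschitz in $x$ on no open set.

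For radial $\psi$, letting $\varrho$ range over $]0,\infty[$ and subtracting the value at $(-3,0)$ produces a multiple of Lévy's fractional Brownian field. On $[0,1]\times\mathbb R^n$ that field is $V$ plus an independent smooth field. By conditioning, Theorem 4.1 covers it too.

**Control problems.** We fix nonrandom data satisfying the following.

(A) *$U\subset\mathbb R^m$ is compact, $S\subseteq\mathbb R^{2n}$ is closed, and $\varphi:\mathbb R^{2n}\to\mathbb R$ is locally Lipschitz. The maps $f(t,x,u)$ and $L(t,x,u,v)$, where $v\in\mathbb R^k$, are continuous together with $f_x,L_x,L_v,L_{vv}$. Moreover, $|f|\le C(1+|x|)$.*

A ***process*** is a pair $\gamma=(x,u)$ on $[0,1]$, with $u$ measurable and $U$-valued, such that $\dot x=f(t,x,u)$ and $(x(0),x(1))\in S$. Its costs are
$$J^N(\gamma)=\varphi(x(0),x(1))+\int_0^1L\big(t,x,u,V^N(t,x)\big)\,dt,\qquad J=J^\infty .$$
The processes form a complete separable metric space under
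$$d(\gamma,\gamma')=|x(0)-x'(0)|+\|u-u'\|_{L^1}.$$
"Local minimizer" refers to this metric, so global and strong local minimizers are included.

**The classical principle.** Given a running cost $\mathcal L(t,x,u)$ and a process $(x_*,u_*)$, consider these conditions on a number $p^0\ge0$ and a covector function $p$:

(M) for almost every $t$, $u_*(t)$ maximizes $p(t)f(t,x_*(t),u)-p^0\mathcal L(t,x_*(t),u)$ over $u\in U$;

(T) $(p(0),-p(1))\in p^0\partial\varphi(x_*(0),x_*(1))+N_S(x_*(0),x_*(1))$.

Suppose $\mathcal L=\mathcal L_1(t,x,u)+\mathcal L_2(t,u)$, where $\mathcal L_1$ and $D\mathcal L_1$ are continuous, and $\mathcal L_2$ is bounded, measurable in $t$ and continuous in $u$. Then every local minimizer admits $(p^0,p)\ne0$ satisfying (M), (T) and $\dot p=-pf_x+p^0\mathcal L_x$. This is [3, Theorem 6.2.1], applied after adding the integrals of $\mathcal L$ and of $|u-u_*|$ as state variables.

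## II. A change of variables for minimizers

In this section $H\ge1/2$. Fix $j\ge 0$, $r=r_j$, an interval $I\subseteq[0,1]$ of length $|I|\ge r$, an index $i\le n$, and $0<h\le1$. Put $Y=V_{j,I}$ and $Y'=\delta^i_hY$.

**Families.** A ***family*** is a nonempty collection, indexed by $\gamma\in\Gamma$, of nonrandom functionals on continuous fields,
$$J_\gamma(w)=c_\gamma+\int_0^1L_\gamma\big(t,w(t,x_\gamma(t))\big)\,dt .$$
The curves $x_\gamma$ are continuous and lie in a fixed ball. Each $L_\gamma(t,v)$ is measurable in $t$ and $C^2$ in $v$, with $|\partial_vL_\gamma|,|\partial^2_vL_\gamma|\le C_*$. We require that $m(w)=\inf_\gamma J_\gamma(w)$ be finite, and that some countable subset of $\Gamma$ give the same infimum for every $w$. We write
$$\mu_\gamma(w)=\int_0^1\partial_vL_\gamma\big(t,Y(t,x_\gamma(t))\big)\,w(t,x_\gamma(t))\,dt .$$

*Proposition 2.1:* For every family there are random variables $X,X'$ such that, almost surely, $\mu_\gamma(Y)\to X$ and $\mu_\gamma(Y')\to X'$ along every minimizing sequence for $\gamma\mapsto J_\gamma(Y)$. Moreover,
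$$\mathbb E\exp\Big(\pm\frac{cX'}{r^{H-1/2}|I|^{1/2}}+\frac{cX}{|I|}\Big)\le3,\tag{3}$$
where $c>0$ depends only on $n,k,H,\psi,C_*$.

*Proof:* Let $\mathcal H_0\subset\mathcal H$ consist of the functions supported in the $j$-th layer and in $\{s\in I\}$, and let $\{\omega_l\}$ be an orthonormal basis of it. Let $A$ be $\delta^i_h$ acting on the variable $z$. Then $A$ is a bounded *skew-adjoint* operator on $\mathcal H_0$, and $KA=\delta_h^iK$. With independent standard Gaussians $\xi_l$, we have, almost surely and locally uniformly,
$$Y=\sum\xi_lK\omega_l,\qquad Y'=\sum\xi_lKA\omega_l.\tag{4}$$

**Step 1: the limits.** For $\omega\in\mathcal H_0$, the function $\tau\mapsto m(Y+\tau K\omega)$ is Lipschitz. By the theorems of Fubini and Cameron–Martin, it is almost surely differentiable at $0$. Also,
$$m(Y+\tau K\omega)\le J_\gamma(Y)+\tau\mu_\gamma(K\omega)+C\tau^2 .$$
Hence $\mu_\gamma(K\omega)$ tends to that derivative along every minimizing sequence. Apply this to all the $\omega_l$ and $A\omega_l$. Since $|\mu_\gamma(w)|\le C_*\sup|w|$, (4) yields the limits $X$ and $X'$.

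**Step 2: operator bounds.** Define $K_\gamma:\mathcal H_0\to L^2([0,1];\mathbb R^k)$ by $K_\gamma\omega(t)=K\omega(t,x_\gamma(t))$. All functions in its range vanish outside one interval of length $3|I|$. Write $\|\cdot\|_2$ for the Hilbert–Schmidt norm. Integrating the square of (1) in $t$ gives
$$\begin{aligned}\|K_\gamma\|&\le Cr^{H+1/2},&\|K_\gamma A\|&\le Cr^{H-1/2},\\ \|K_\gamma\|_2&\le Cr^H|I|^{1/2},&\|K_\gamma A\|_2&\le Cr^{H-1}|I|^{1/2}.\end{aligned}\tag{5}$$
Set
$$\lambda=\pm c\,r^{1/2-H}|I|^{-1/2},\qquad\theta=c/|I|,\qquad B=\lambda A-\theta\,\mathrm{Id}.$$
Since $r\le|I|\le1$ and $H\ge1/2$, (5) implies
$$\|K_\gamma B\|+\|K_\gamma B^*\|\le Cc|I|^{-1/2},\qquad\|K_\gamma B^*\|_2\,\|K_\gamma\|_2\le Cc.\tag{6}$$

**Step 3: the finite case.** Suppose that $\Gamma$ is finite. Suppose also that $\mathcal H_0$ has been replaced by a finite-dimensional space, with $A$ still skew and (5) still valid. Regard $J_\gamma$ as a $C^2$ function of the Gaussian vector $\xi$, and let $\gamma(\xi)$ be the first minimizing index. Put
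$$g(\xi)=\nabla J_{\gamma(\xi)}(\xi),\qquad T(\xi)=\xi+Bg(\xi).$$

We claim that $T$ is injective when $c$ is small. Let $T(\xi)=T(\xi')$, and put $\Delta=g(\xi)-g(\xi')$, so that $\xi'-\xi=B\Delta$. Minimality and Taylor's formula give
$$m(\xi')\le m(\xi)+\langle g(\xi),\xi'-\xi\rangle+C\|K_{\gamma(\xi)}(\xi'-\xi)\|^2 .$$
Add the same inequality with $\xi$ and $\xi'$ exchanged. Using (6) and $\langle\Delta,A\Delta\rangle=0$, we get
$$0\le\langle\Delta,B\Delta\rangle+Cc^2|I|^{-1}|\Delta|^2=(-c+Cc^2)|I|^{-1}|\Delta|^2 .$$
So $\Delta=0$ and $\xi=\xi'$.

Next, $\nabla J_\gamma=K_\gamma^*a$ and $\nabla^2J_\gamma=K_\gamma^*bK_\gamma$, where $a$ is a function and $b$ a multiplication operator, both bounded by $C_*$. Only their values on an interval of length $3|I|$ matter. By (6), for small $c$, we have $|Bg|\le1/2$, and the trace norm of $B\nabla^2J_\gamma$ is at most $1/2$. The latter bound gives $|\det(\mathrm{Id}+B\nabla^2J_\gamma)|\ge1/2$.

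On each Borel set $\{\gamma(\xi)=\gamma\}$, the map $T$ is the restriction of a $C^1$ map. Integrate the Gaussian density over the disjoint images of these sets. The change of variables formula gives
$$1\ge\tfrac12\,\mathbb E\exp\big(-\langle\xi,Bg\rangle-\tfrac12|Bg|^2\big).$$
Since $-\langle\xi,Bg\rangle=\lambda\langle A\xi,g\rangle+\theta\langle\xi,g\rangle$, we obtain
$$\mathbb E\exp\big(\lambda\langle A\xi,g\rangle+\theta\langle\xi,g\rangle\big)\le2e^{1/8}<3.\tag{7}$$

**Step 4: passage to the limit.** Keep $\Gamma$ finite, and let $P$ be the projection onto the span of $\omega_1,\dots,\omega_N$. As $N\to\infty$, we have $K_\gamma P\to K_\gamma$ and $K_\gamma PAP\to K_\gamma A$ in Hilbert–Schmidt norm. So for large $N$, Step 3 applies to the skew operator $PAP$, with the constants in (5) doubled.

Along a subsequence, almost surely, $K_\gamma P\xi$ and $K_\gamma PAP\xi$ converge in $L^2$ to $Y(\cdot,x_\gamma)$ and $Y'(\cdot,x_\gamma)$ for every $\gamma$. The selected index is then eventually a minimizer of $J_\gamma(Y)$. By Step 1, the exponent in (7) tends to $\lambda X'+\theta X$, and Fatou's lemma gives (3).

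For general $\Gamma$, minimize over the first $M$ members of the countable subset. As $M\to\infty$ this gives a minimizing sequence, and Fatou's lemma applies again. ■

## III. The force along minimizing sequences

Let $\mathcal P$ be a nonempty bounded set of processes. Its trajectories lie in a fixed ball. In this section we assume that $L_v$ and $L_{vv}$ are bounded when $x$ is in that ball. For $j\le N\le\infty$ and $0\le h\le1$, the ***force of the $j$-th layer*** along $\gamma=(x,u)$ is
$$F^N_{j,h}(\gamma)(t)=\int_0^tL_v\big(s,x,u,V^N(s,x)\big)\,\delta_hV_j(s,x(s))\,ds .$$
Given a nonrandom bounded continuous function $Q$ on $\mathcal P$ and an exponent $\alpha$, define
$$Z_j^N=\lim_{\eta\downarrow0}\,\sup\Big\{[F^N_{j,h}(\gamma)]_\alpha:\ 0\le h\le1,\ \gamma\in\mathcal P,\ (J^N+Q)(\gamma)<\inf_{\mathcal P}(J^N+Q)+\eta\Big\}.$$
This is a random variable, by continuity and separability.

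*Proposition 3.1:* If $1/2\le\alpha<H$, then $\mathbb EZ^N_j\le C(j+1)r_j^{H-\alpha}$, with $C$ independent of $j$, $N$ and $Q$.

*Proof:* Put $r=r_j$. Consider the triples $(I,h,i)$ in which $I\subseteq[0,1]$ has distinct endpoints in $r\mathbb Z$, $h\in r^2\mathbb Z\,\cap\,]0,1]$, and $i\le n$. There are at most $Cr^{-4}$ of them.

Let $\Theta$ be the largest of the numbers $r^{\nu-H}\sup|D^\nu V_{j,I}|$, for $\nu\le2$ and for $I$ one of these intervals or $\mathbb R$. The suprema are taken over a ball containing the $1$-neighborhood of all the trajectories. By (2), $\mathbb E\Theta\le C\sqrt{j+1}$.

For each triple, condition on the noise not used by $V_{j,I}$. Then $J^N+Q$ is a family, so Proposition 2.1 applies. As $|X|\le C|I|\Theta$, (3) gives
$$\mathbb P\big(c|X'|\,r^{1/2-H}|I|^{-1/2}>\tau+C\Theta\big)\le6e^{-\tau}.$$
Let $\Theta'$ be the maximum of $|X'|r^{1/2-H}|I|^{-1/2}$ over all triples. A union bound gives $\mathbb E\Theta'\le C(j+1)$.

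Except at times within $r$ of an endpoint of $I$, the field $V_{j,I}$ equals $V_j$ inside $I$ and vanishes outside $I$. So the increment over $I$ of the $i$-th component of $F^N_{j,h}$ differs from $\mu_\gamma(Y')$ by at most $C\Theta r^H$. Replacing an arbitrary $h\in[0,1]$ by the nearest grid value changes that increment by at most $Cr^2\sup|D^2V_j|\le C\Theta r^H$.

Hence, for processes close enough to the infimum in cost, and for all $h$, the increment over each grid interval is at most
$$C(\Theta+\Theta')r^{H-1/2}|I|^{1/2}\le C(\Theta+\Theta')r^{H-\alpha}|I|^\alpha .$$
Over an interval of length $b\le r$, the increment is at most $C\Theta r^{H-1}b\le C\Theta r^{H-\alpha}b^\alpha$. Every interval is a union of at most one grid interval and two such short intervals. Therefore $Z^N_j\le C(\Theta+\Theta')r^{H-\alpha}$. ■

## IV. A maximum principle for fractional running costs

In the statement below, the derivatives of $f$ and $L$ are evaluated along the minimizer, with $v=V(s,x_*(s))$. In particular, $L_x$ is taken with $v$ held fixed.

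*Theorem 4.1:* Fix data satisfying (A), and let $1/2<H<1$. With probability one, every local minimizer $\gamma_*=(x_*,u_*)$ of $J$ has the following properties.

(i) The limit
$$G(t)=\lim_{h\downarrow0}\int_0^tL_v\,\delta_hV(s,x_*(s))\,ds$$
exists in $C^\alpha([0,1])$ for every $\alpha<H$.

(ii) There are $p^0\ge0$ and $p$, not both zero, with $p\in C^\alpha$ for every $\alpha<H$, such that
$$p(t)=p(0)-\int_0^t(pf_x-p^0L_x)\,ds+p^0G(t),\tag{8}$$
and (M), (T) hold for $\mathcal L(t,x,u)=L(t,x,u,V(t,x))$.

*Proof:* Let $\mathcal D$ be a countable dense set of processes. A local minimizer lies in an open ball with center in $\mathcal D$ and rational radius, and minimizes $J$ on the corresponding closed ball $\mathcal P$. There are countably many such balls, so we may fix $\mathcal P$.

Replace $L(t,x,u,v)$ by $L(t,x,u,\vartheta(v))$, where $\vartheta$ is smooth, compactly supported, and equal to the identity on $\{|v|\le R\}$. Nothing changes on the event $\sum_j\sup|V_j|<R$. Letting $R$ run through $\mathbb N$, we may assume that Section III applies.

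**Step 1: proof of (i).** Take $Q=0$ and $N=\infty$. By Proposition 3.1, almost surely $\sum_jZ_j^\infty<\infty$ for every rational $\alpha\in[1/2,H[$. For a minimizer, $[F^\infty_{j,h}(\gamma_*)]_\alpha\le Z_j^\infty$ for all $h$. For each $j$, $F^\infty_{j,h}(\gamma_*)\to F^\infty_{j,0}(\gamma_*)$ in Lipschitz norm as $h\downarrow0$. Dominated convergence proves (i), with $G=\sum_jF^\infty_{j,0}(\gamma_*)$.

**Step 2: approximation by smooth problems.** From now on $\alpha=1/2$, and $Z_j^\infty$ still refers to $Q=0$. For $\gamma'\in\mathcal D$ and $1\le N<\infty$, let $Z_j^N$ refer to $Q=N^{-1}d(\cdot,\gamma')$. Put $\tau=(H-1/2)/2$. By Proposition 3.1 and Fatou's lemma, almost surely, for every $\gamma'\in\mathcal D$,
$$\liminf_{N\to\infty}\sum_{j\le N}r_j^{-\tau}Z^N_j<\infty.\tag{9}$$
Fix a realization satisfying (9), the summability in Step 1, and $\sup_{\mathcal P}|J^N-J|=o(1/N)$. The last property holds almost surely by (2).

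Let $\varepsilon>0$. We claim that there are $N>1/\varepsilon$, $\gamma'\in\mathcal D$ and $\gamma\in\mathcal P$ such that:

- $\gamma$ minimizes $J^N+N^{-1}d(\cdot,\gamma')+N^{-1}d(\cdot,\gamma)$ on $\mathcal P$;
- $d(\gamma,\gamma_*)<\varepsilon$ and $\big\|\sum_{j\le N}F^N_{j,0}(\gamma)-G\big\|_\infty<\varepsilon$.

Choose $j_0$ with $\sum_{j>j_0}Z_j^\infty<\varepsilon/4$. Choose $\eta\in\,]0,\varepsilon[$ so that $d(\gamma,\gamma_*)<\eta$ implies
$$\sum_{j\le j_0}\|F^\infty_{j,0}(\gamma)-F^\infty_{j,0}(\gamma_*)\|_\infty<\varepsilon/4 .$$
Then choose $\gamma'\in\mathcal D$ with $d(\gamma',\gamma_*)<\eta/3$, and let $N$ run through a sequence on which the sums in (9) are bounded.

Ekeland's principle provides processes $\gamma_N$ with the first property of the claim whose cost $J^N+Q$ is as close to the infimum as we wish. We take it within $N^{-2}$ of the infimum, and so close that
$$\|F^N_{j,0}(\gamma_N)\|_\infty\le C'r_j^\tau\qquad(j\le N),\tag{10}$$
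with $C'$ independent of $j$ and $N$. Comparing $\gamma_N$ with $\gamma_*$ gives
$$J(\gamma_N)+N^{-1}d(\gamma_N,\gamma')\le J(\gamma_*)+N^{-1}d(\gamma_*,\gamma')+o(1/N).$$
Since $J(\gamma_N)\ge J(\gamma_*)$, it follows that $\limsup d(\gamma_N,\gamma_*)<\eta$ and that $\{\gamma_N\}$ is a minimizing sequence for $J$.

For fixed $j$ we have $\|F^N_{j,0}(\gamma_N)-F^\infty_{j,0}(\gamma_N)\|_\infty\to0$, and therefore $\limsup\|F^N_{j,0}(\gamma_N)\|_\infty\le Z_j^\infty$. By (10) and dominated convergence, the layers with $j>j_0$ contribute at most $\varepsilon/4$ in the limit. They contribute at most $\varepsilon/4$ to $G$, and the remaining layers contribute at most $\varepsilon/4$ to the difference. This proves the claim.

**Step 3: the multipliers.** Apply the claim with $\varepsilon=1/l$, obtaining $N_l$ and $\gamma_l=(x_l,u_l)$. Put $G_l=\sum_{j\le N_l}F^{N_l}_{j,0}(\gamma_l)$. For large $l$, the process $\gamma_l$ is interior to $\mathcal P$, so it is a local minimizer of a problem covered by the classical principle.

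We get multipliers normalized by $p_l^0+|p_l(0)|=1$. They satisfy (8) along $\gamma_l$, with $V^{N_l}$ and $G_l$ in place of $V$ and $G$. They also satisfy (M) and (T) for the cost $J^{N_l}$, up to errors $O(1/N_l)$.

Pass to a subsequence on which $(p_l^0,p_l(0))$ converges and $u_l\to u_*$ almost everywhere. Since $G_l\to G$ uniformly, Gronwall's inequality shows that $p_l$ converges uniformly to the solution $p$ of (8). Condition (M) passes to the limit by continuity. Condition (T) does so because $\partial\varphi$ is locally bounded and both $\partial\varphi$ and $N_S$ have closed graphs. The regularity of $p$ follows from (8) and (i). ■

**Examples.** Take $\dot x=u$ and $L=\frac12|u|^2+v$. If a local minimizer has its control in the interior of $U$, then $p^0>0$, and (8) becomes Newton's equation
$$\dot x_*(t)-\dot x_*(0)=\lim_{h\downarrow0}\int_0^t\delta_hV(s,x_*(s))\,ds .$$
In particular, $\dot x_*\in C^\alpha$ for every $\alpha<H$. The choice $L=e^v\sqrt{1+|u|^2}$ gives the ray equation for graphs in a medium with refractive index $e^V$.

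## V. The exponent 1/2

*Theorem 5.1:* Let $n=k=1$, $S=\{0\}\times\mathbb R$ and $\varphi=0$.

(a) If $H\le1/2$, $f=0$ and $L=v$, then almost surely the limit in Theorem 4.1(i) does not exist at $t=1$.

(b) If $H<1/2$, $f=u$, $U=[-1,1]$ and $L=|u|+v$, then a minimizer exists. Almost surely, no local minimizer satisfies (M) and (T) with $p^0>0$ and $p$ continuous.

Part (b) excludes every adjoint equation with continuous solutions. There is no abnormal multiplier either: for $p^0=0$ the field drops out, and $\dot p=0$, $p(1)=0$ force $p=0$.

*Proof:* Let $\bar\psi(z)=\int\psi(s,z)\,ds$. Neither $\bar\psi$ nor $\bar\psi'$ vanishes identically. If $|I|\ge4r_j$, retaining only the noise at times in $I$ farther than $r_j$ from its endpoints gives, for some $c>0$,
$$\operatorname{Var}\int_ID^\nu V_j(t,x)\,dt\ge c|I|r_j^{2H+1-2\nu},\qquad\nu=0,1.\tag{11}$$

In (a), independence of the layers, (11) and Fatou's lemma show that the variance of the Gaussian variable $\int_0^1\delta_hV(t,0)\,dt$ tends to infinity as $h\downarrow0$. So it has a finite limit with probability zero.

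In (b), existence follows from compactness and lower semicontinuity. Condition (T) gives $p(1)=0$. If $p$ is continuous and $p^0>0$, then (M) forces $u_*=0$ near $t=1$. It thus suffices to show that, almost surely, no local minimizer is constant on a given interval $I_0$ with rational endpoints.

Fix $0<\alpha<H$ and $0<\kappa<1-2H$. Put $h=r_j$, $i=\lfloor\kappa j\rfloor$ and $b=r_i$. For large $j$, choose at least $c/b$ subintervals $I$ of $I_0$, of length $b$ and at mutual distances at least $3b$. For a fixed $x$, the centered Gaussian variables
$$\Xi_I(x)=\int_I\sum_{l\ge i}\big(V_l(t,x+h)-V_l(t,x)\big)\,dt$$
are independent. The layer $V_{j+2}$ is independent at the levels $x$ and $x+h$, so (11) gives $\operatorname{Var}\Xi_I\ge cbh^{2H+1}$. This is much larger than $h^2$. Hence $\mathbb P(\Xi_I\le-3h)\ge1/3$ for large $j$.

The probability that some $x\in h^{2/\alpha}\mathbb Z\cap[-2,2]$ has $\Xi_I(x)>-3h$ for every $I$ is at most $Ch^{-2/\alpha}(2/3)^{c/b}$. This is summable in $j$. The layers below $i$ contribute $O(hb^\alpha)$ to the corresponding integral for $V$, and moving $x$ to a grid point contributes $O(h^2)$. So almost surely, for large $j$ and every $x\in[-1,1]$, some $I$ satisfies
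$$\int_I\big(V(t,x+h)-V(t,x)\big)\,dt\le-3h+o(h).$$

Suppose that $x_*=x$ on $I_0$. Within this $I$, move up to $x+h$ at unit speed, stay there, and return at unit speed. The new process is at distance $2h$ from the old one, and the cost changes by at most $2h-3h+o(h)<0$. ■

## VI. Fractional drifts and high-order conditions

We now put the field in the dynamics, with $k=n$ and a new terminal cost $\varphi:\mathbb R^n\to\mathbb R$. The problem is to minimize $\varphi(x(1))$ over all pairs $(x,u)$ satisfying
$$\dot x=f(t,x,u)+\sigma\chi(t)V(t,x),\qquad x(0)=x_0,\qquad u(t)\in U.\tag{12}$$
Here $\sigma>0$, and $\chi:[0,1]\to[0,1]$ is nonrandom and measurable. Uniqueness of solutions is not assumed. Let $\mathcal R(\tau)$ be the reachable set at time $\tau$.

*Theorem 6.1:* Let $24/25<H<1$. Assume that $U$ is compact, that $f,f_x,f_{xx}$ are bounded and continuous, that the sets $f(t,x,U)$ are convex, and that $\varphi$ is $C^2$ without critical points. With probability tending to one as $\sigma\downarrow0$, optimal pairs exist, and each optimal pair $(x_*,u_*)$ has the following properties.

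(i) The limit $G(t)=\lim_N\sigma\int_0^t\chi\,DV^N(s,x_*(s))\,ds$ exists in $C^\theta$ for all $\theta<2/3$.

(ii) There is a nowhere vanishing $p$, in $C^\theta$ for all $\theta<1/2$, such that
$$p(t)=-D\varphi(x_*(1))+\int_t^1pf_x\,ds+\int_t^1p\,dG,$$
the last integral being a Young integral.

(iii) For each $\tau\in\,]0,1]$, we have $p(\tau)(z-x_*(\tau))\le o(|z-x_*(\tau)|)$ as $z\to x_*(\tau)$ in $\mathcal R(\tau)$.

(iv) For almost every $t$, $u_*(t)$ maximizes $p(t)f(t,x_*(t),u)$ over $U$.

On an interval where $\chi=0$, (ii) is the classical adjoint equation. By (iii), any variation on that interval with terminal displacement $\varepsilon v+o(\varepsilon)$ satisfies $pv\le0$. Thus one multiplier satisfies all the conditions obtained from such variations, for instance those of Krener [14], on all such intervals at once.

**Penalization.** Put $\beta=1/25$ and $\alpha=1-\beta<H$. Let $\mathbb B$ be the closed ball about $0$ of radius $|x_0|+\sup|f|+3$. A ***trial pair*** consists of a control $u$ and any absolutely continuous $x:[0,1]\to\mathbb B$ with $x(0)=x_0$. Its ***defect*** for a field $w$ is
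$$\mathfrak d=\dot x-f(t,x,u)-\sigma\chi w(t,x).$$
For a constant $\kappa$ to be chosen, let $m(w)$ be the infimum of the penalized cost $\varphi(x(1))+\kappa\|\mathfrak d\|_{L^1}$ over all trial pairs. Clearly,
$$|m(w)-m(w')|\le\kappa\sigma\sup_{x(\cdot)}\int_0^1|w-w'|(t,x(t))\,dt.\tag{13}$$

**Shifts.** Let $\mathcal E$ consist of the unit vectors $e_a$ and $(e_a+e_b)/\sqrt2$, $a<b$. The matrices $ee^T$, $e\in\mathcal E$, span the symmetric matrices. A ***shift of level*** $j$ is a triple $\pi=(e,y,y')$, where $e\in\mathcal E$ and each of $y,y':[0,1]\to\mathbb R^n$ has supremum plus total variation at most $r_j^{1+3\beta}$. It defines the field
$$V_\pi(t,x)=V^{j-1}(t,x)+\sum_{i\ge j}V_i(t,x-y(t))+ee^T\big(V_j(t,x-y'(t))-V_j(t,x-y(t))\big).$$
Fix a larger ball $\mathbb B'$ containing all the translates of $\mathbb B$ used below.

*Lemma 6.2:* For each $\kappa$ there are random variables $\Lambda=\Lambda_\sigma$, bounded in probability uniformly in $\sigma$, such that for all $j$, all $\nu\le2$ and all shifts $\pi$ of level $j$,
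$$\sup_{[0,1]\times\mathbb B'}|D^\nu V_j|\le\Lambda r_j^{\alpha-\nu},\qquad m(V_\pi)\ge m(V)-\sigma\Lambda r_j^{1+7\beta}.$$

*Proof:* By (2), there is an almost surely finite $\Lambda_0$ such that $|D^\nu V_{i,I}|\le\Lambda_0r_i^{\alpha-\nu}$ whenever $I$ is $\mathbb R$ or a half-line with endpoint in $r_i^4\mathbb Z\cap[0,1]$. In particular, $V_j$ and $\sum_{i\ge j}V_i$ are $\alpha$-Hölder in $x$ with constant $C\Lambda_0$. Put $r=r_j$.

*Discretization.* Cut $[0,1]$ into at most $2r^{-1/4}$ intervals on each of which $y$ varies by at most $r^{4/3}$. Freeze $y$ on each interval, and round the values and jump times to the grid of mesh $r^4$. The resulting step function $\tilde y$ has variation at most $Cr$ and is within $Cr^{4/3}$ of $y$ in $L^1$. Do the same for $y'$.

The triples $\tilde\pi$ so obtained belong to a nonrandom set with at most $\exp(C(j+1)r^{-1/4})$ elements. By (13) and Jensen's inequality,
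$$|m(V_\pi)-m(V_{\tilde\pi})|\le C\kappa\sigma\Lambda_0r^{4\alpha/3},\qquad\text{and}\quad 4\alpha/3=1+7\beta .$$

*Translation of the noise.* Extend the step functions by constants outside $[0,1]$. In the layers $i\ge j$, translate the noise at time $s$ by $\tilde y(s)$, except that the $e$-component of layer $j$ is translated by $\tilde y'(s)$. This is an orthogonal transformation of $\mathcal H$. So the resulting field $\hat V$ has the same law as $V$, conditionally on the layers below $j$.

A layer translated by $\tilde y$ equals $\sum_IV_{i,I}(t,x-\tilde y_I)$, where $I$ ranges over the steps and $\tilde y_I$ is the value on $I$. Sum by parts, using the half-lines that start at the jumps and point away from $t$. This shows that the translated layer differs from $V_i(t,x-\tilde y(t))$ by at most $\Lambda_0r_i^{\alpha-1}$ times the total size of the jumps within $r_i$ of $t$. The same holds for $\tilde y'$. Integrating in $t$ and summing over $i\ge j$ gives
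$$|m(\hat V)-m(V_{\tilde\pi})|\le C\kappa\sigma\Lambda_0r^{1+\alpha}.$$

*Concentration.* By (13) and the first bound in (5), with $I=\mathbb R$, the value $m(V)$ is Lipschitz in the noise of the layers $i\ge j$, with constant $C\kappa\sigma r^{H+1/2}$. Both $m(V)$ and $m(\hat V)$ concentrate about the same conditional mean. Since $2(H+\frac12-1-7\beta)>9/25$, we get, for some $c>0$,
$$\mathbb P\big(|m(\hat V)-m(V)|>\tau\kappa\sigma r^{1+7\beta}\big)\le4\exp(-c\tau^2r^{-9/25}).$$
As $9/25>1/4$, the sum of these bounds over all $\tilde\pi$ and $j$ tends to zero as $\tau\to\infty$, uniformly in $\sigma$. ■

*Proof of Theorem 6.1:* We work on the event $\sigma\Lambda\le\delta_1^2$, where $\delta_1$ is a small constant chosen last. Its probability tends to one as $\sigma\downarrow0$. On it, $\sigma|V|\le1$ on $[0,1]\times\mathbb B$, so solutions of (12) exist and remain in $\mathbb B$.

For a trial pair, define
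$$A_j=f_x+\sigma\chi DV^j(t,x(t)),\qquad G_j(t)=\sigma\int_0^t\chi\,DV_j(s,x(s))\,ds .$$
Let $\dot M_j=A_jM_j$ with $M_j(0)=\mathrm{Id}$, and put $p_j(t)=-D\varphi(x(1))M_j(1)M_j(t)^{-1}$. We have $|A_j|\le Cr_j^{-\beta}$.

**Step 1: regular pairs.** Call the pair ***$j$-regular*** if $\|G_i\|_\infty\le\delta r_i^{2\beta}$ for $0\le i\le j$. Every pair is $(-1)$-regular. There are $\delta$ and $C_0$, independent of $\kappa$ and $\delta_1$, such that a $j$-regular pair satisfies
$$|M_i^{\pm1}|\le C_0,\qquad C_0^{-1}\le|p_i|\le C_0\quad(-1\le i\le j),\qquad|p_i-p_{i-1}|\le C_0r_i^\beta\quad(0\le i\le j).\tag{14}$$

Indeed, $Z=M_{i-1}^{-1}M_i$ satisfies $\dot Z=M_{i-1}^{-1}\dot G_iM_i$. As long as $M_{i-1}^{\pm1}$ are bounded by twice the bound for $M_{-1}^{\pm1}$, integration by parts gives
$$\|Z-\mathrm{Id}\|_\infty\le C\delta r_i^{\beta}\|Z\|_\infty .$$
Since $\sum r_i^\beta<\infty$, a small $\delta$ preserves that bound for all $i\le j$, and (14) follows.

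Fix $\kappa=C_0+1+\operatorname{osc}_{\mathbb B}\varphi$. From here on, $C$ may depend on $\kappa$ but not on $\delta_1$.

**Step 2: a variational inequality.** Put
$$\varepsilon_j=\delta_1r_j^{1+5\beta},\qquad\zeta_j=\delta_1\varepsilon_jr_j^{2\beta}.$$
Lemma 6.2 gives $m(V_\pi)\ge m(V)-\zeta_j$ for every shift of level $j$. Call a trial pair ***$j$-minimal*** if its penalized cost for $V$ is at most $m(V)+\zeta_j$. Such a pair has $\|\mathfrak d\|_{L^1}\le1$, so it stays at distance at least $1$ from $\partial\mathbb B$.

Take a $j$-minimal, $(j-1)$-regular pair, and write $r=r_j$. Let $q$ and $w$ be $\mathbb R^n$-valued functions with
$$\|q\|_{L^1}\le C\varepsilon_jr^{-\beta},\qquad|w|\le C\varepsilon_j,\qquad\operatorname{var}(w)\le C\varepsilon_jr^{-\beta},$$
where $\operatorname{var}$ denotes total variation. Solve $\dot y=A_{j-1}y+q$ with $y(0)=0$. By (14), $|y|\le C\varepsilon_jr^{-\beta}$ and $\operatorname{var}(y)\le C\varepsilon_jr^{-2\beta}$. So, for small $\delta_1$, $\pi=(e,y,y+w)$ is a shift of level $j$.

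Consider the trial pair $(x+y,u)$ in the field $V_\pi$. The layers above $j$ have moved with the trajectory, so they do not change the defect. By Taylor's formula, the new defect is
$$\mathfrak d+q+\sigma\chi\,ee^TDV_j\,w+O\big((|y|^2+|w|^2)r^{-1-\beta}\big),$$
and the remainder is at most $C\zeta_j$. The terminal cost changes by $-\int p_{j-1}q\,dt+O(\zeta_j)$. The new penalized cost is at least $m(V)-\zeta_j$. Therefore
$$\int_0^1p_{j-1}q\,dt\le\kappa\Big(\|\mathfrak d+q+\sigma\chi\,ee^TDV_j\,w\|_{L^1}-\|\mathfrak d\|_{L^1}\Big)+C\zeta_j.\tag{15}$$

**Step 3: minimal pairs are regular.** Fix indices $a,b$. For $p\ne0$, the map $E\mapsto pE$ from symmetric matrices to covectors is onto. So there are smooth functions $c_e(p)$, defined for $p\ne0$, such that
$$\sum_{e\in\mathcal E}c_e(p)\,p\,ee^T=e_a^T .$$
In (15), take
$$w=\pm\varepsilon_j1_{[0,\tau]}\,c_e(p_{j-1})\,e_b,\qquad q=-\sigma\chi\,ee^TDV_j\,w .$$
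These satisfy the bounds of Step 2, by (14) and $|\dot p_{j-1}|\le Cr^{-\beta}$. The bracket in (15) vanishes. Summing over $e$, we find that the $(a,b)$ entry of $G_j(\tau)$ has modulus at most
$$C\zeta_j/\varepsilon_j=C\delta_1r^{2\beta}.$$
For small $\delta_1$, the pair is thus $j$-regular. Since $\zeta_j$ decreases with $j$, induction shows that every $j$-minimal pair is $j$-regular.

**Step 4: the penalty is exact.** Suppose a $j$-minimal pair had $\|\mathfrak d\|_{L^1}\ge\varepsilon_j$. Taking $w=0$ and $q=-\varepsilon_j\mathfrak d/\|\mathfrak d\|_{L^1}$ in (15) would give $(\kappa-C_0)\varepsilon_j\le C\zeta_j$. This is false for small $\delta_1$.

So there is a minimizing sequence whose defects tend to zero in $L^1$. The velocity sets are compact and convex, so by Filippov's compactness argument a subsequence converges uniformly to a trajectory of (12). Its cost is at most $m(V)$. Thus optimal pairs exist and have cost $m(V)$. Each of them is $j$-minimal, and hence $j$-regular, for all $j$.

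**Step 5: conclusion.** Along an optimal pair, $G_j$ has supremum $O(r_j^{2\beta})$ and Lipschitz constant $O(r_j^{-\beta})$. Interpolation gives (i). Similarly, by (14), $p_j$ converges in $C^\theta$ for every $\theta<1/2$ to a nowhere vanishing $p$.

The Stieltjes integral is continuous on $C^\theta\times C^{\theta'}$ when $\theta+\theta'>1$ (cf. [13]). So the equation $\dot p_j=-p_jA_j$ passes to the limit and gives (ii).

For (iii), let $z\in\mathcal R(\tau)$ with $\varepsilon_{j+1}<|z-x_*(\tau)|\le\varepsilon_j$. Put $y=0$ before $\tau$, $y(\tau)=z-x_*(\tau)$, and $\dot y=A_{j-1}y$ after $\tau$. Then $\pi=(e,y,y)$ is a shift of level $j$, and $V_\pi=V$ before $\tau$.

Follow a solution of (12) to $z$, and then follow $(x_*+y,u_*)$. As in Step 2, this trial pair has defect $O(\zeta_j)$ for $V_\pi$. Hence
$$p_{j-1}(\tau)(z-x_*(\tau))\le C\zeta_j\le Cr_j^{2\beta}|z-x_*(\tau)| .$$
Since $p_{j-1}\to p$, (iii) follows.

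Finally, let $t$ be a Lebesgue point of $f(\cdot,x_*,u_*)$, and use a constant control $u$ on $[t-\varepsilon,t]$. Because $V$ is continuous, any resulting solution is displaced at time $t$ by
$$\varepsilon\big(f(t,x_*(t),u)-f(t,x_*(t),u_*(t))\big)+o(\varepsilon).$$
So (iii) implies (iv). ■

## VII. Concluding remarks

The proofs neither assume nor establish that the optimal flow is differentiable. The symmetry of the quotients in Theorem 4.1 is what makes the operator $A$ skew, and we make no claim about one-sided quotients. The exceptional null set depends on the fixed data of the problem.

Three questions remain open.

1. Theorem 4.1 is sharp in $H$ and allows endpoint constraints, but it contains no high-order conditions.
2. Theorem 6.1 contains such conditions, but needs a free terminal point, small amplitude and $H>24/25$. We expect the true exponent to be $1/2$ there as well. The obstacle to using Proposition 2.1 is that the cost of a fixed control is no longer uniformly $C^2$ as a function of the field.
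3. At $H=1/2$ we have shown only that equation (8) can lose its meaning. We have not decided whether some other continuous adjoint vector always exists.

## References

[1] Sussmann, H. J., "Combining high-order necessary conditions for optimality with nonsmoothness." In *Proc. 43rd IEEE Conference on Decision and Control*, 2004.

[2] Clarke, F. H., "The maximum principle under minimal hypotheses." *SIAM J. Control Optim.* 14, 1976, pp. 1078–1091.

[3] Vinter, R., *Optimal Control.* Birkhäuser, Boston, 2000.

[4] Catellier, R., and M. Gubinelli, "Averaging along irregular curves and regularisation of ODEs." *Stochastic Process. Appl.* 126, 2016, pp. 2323–2366.

[5] Colombo, M., E. Hess-Childs, and K. Rowan, "Effective Lagrangian regularity and the uniqueness threshold for random Hölder velocity fields." arXiv:2608.05931, 2026.

[6] Diehl, J., P. K. Friz, and P. Gassiat, "Stochastic control with rough paths." *Appl. Math. Optim.* 75, 2017, pp. 285–315.

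[7] Menoukeu-Pamen, O., and L. Tangpi, "Maximum principle for stochastic control of SDEs with measurable drifts." *J. Optim. Theory Appl.* 197, 2023.

[8] Dembin, B., D. Elboim, D. Hadas, and R. Peled, "Minimal surfaces in random environment." arXiv:2401.06768.

[9] Otto, F., M. Palmieri, and C. Wagner, "On minimizing curves in a Brownian potential." arXiv:2503.12471.

[10] Ramer, R., "On nonlinear transformations of Gaussian measures." *J. Funct. Anal.* 15, 1974, pp. 166–187.

[11] Üstünel, A. S., and M. Zakai, *Transformation of Measure on Wiener Space.* Springer, Berlin, 2000.

[12] Bogachev, V. I., *Gaussian Measures.* American Mathematical Society, Providence, 1998.

[13] Young, L. C., "An inequality of the Hölder type, connected with Stieltjes integration." *Acta Math.* 67, 1936, pp. 251–282.

[14] Krener, A. J., "The high order maximal principle and its application to singular extremals." *SIAM J. Control Optim.* 15, 1977, pp. 256–293.
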